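# Indexability of Risk-Aware Restless Bandits: Exact Conditions and Arbitrary Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-aware restless bandit, each arm is evaluated by the expected utility of its total reward. Akbarzadeh, Adulyasak and Delage showed that such an arm is indexable when the utility is convex and the dynamics are monotone and superadditive. We strengthen this theorem with respect to both the dynamics and the utility. For convex utilities, we prove indexability under a weaker condition that admits birth–death dynamics, partially ordered states and action-dependent rewards, over finite and infinite horizons. In the original setting, no period-by-period condition on the dynamics can be weaker than ours. We also show that the original theorem fails for every non-convex utility. Nevertheless, a class of ergodic arms with equally spaced rewards is indexable for all non-decreasing utilities, including concave and S-shaped ones, whenever the active and passive transitions are within a total variation distance that does not depend on the horizon $T$. The previous condition for general utilities required a distance of order $1/T$.

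## 1 Introduction

A restless bandit (RB) consists of several Markov decision processes, called arms, that compete for a limited number of activations. The usual solution method is the index policy of Whittle (1988), which ranks the arms by the price at which activation ceases to be worthwhile. This price is well defined when the arm is *indexable*, meaning that a higher price never turns a passive decision into an active one.

For risk-neutral arms, indexability has been derived from partial conservation laws (Niño-Mora, 2001, 2007), including for stationary birth–death models (Niño-Mora, 2002). It also follows from restart or monotonicity structure, or from a total variation distance of at most $(1-\beta)/\beta$ between the two actions, where $\beta$ is the discount factor (Akbarzadeh and Mahajan, 2022). See Niño-Mora (2023) for a survey.

Less is known when risk matters, as it does in maintenance and patient scheduling. Mate et al. (2021) apply a utility at each stage of a partially observed two-state model, and Malekipirbazari and Çavuş (2021) study dynamic risk measures for rested arms. The work closest to ours is Akbarzadeh, Adulyasak and Delage (2024), hereafter AAD, who apply a utility to the total reward of each arm.

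The main indexability result of AAD (their Theorem 6) has two restrictive hypotheses. The utility must be convex, which excludes risk aversion. The dynamics must be superadditive, so that a repair is at least as effective on a good machine as on a bad one. Their Theorem 9 allows any utility, but requires the two actions to be within total variation distance $1/(2(T-t-2))$ at time $t$. Having found no non-indexable instance in experiments with S-shaped utilities, they conjecture that indexability owes more to the dynamics than to the utility.

We make three contributions. First, we show that superadditivity can be replaced, separately for each period and each pair of neighbouring states, by a *no-overtaking* condition (Theorems 5 and 12). Second, we show that this result is exact in two respects: the class of transition matrices cannot be enlarged (Theorem 6), and neither can the class of utilities (Theorem 7). Third, for ergodic monotone arms with equally spaced rewards, we remove convexity and replace the tolerance of order $1/T$ by a constant (Theorem 10). Thus the dynamics assumed by AAD do not by themselves guarantee indexability, but another class of dynamics does, at every horizon.

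Section 2 defines the problem. Section 3 treats convex utilities, Section 4 arbitrary utilities, and Section 5 the infinite horizon. Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Definition for Finite-Horizon RB

### 2.1 Notation

The state space $\mathcal X$ of an arm is a finite partially ordered set. A state $x'$ *covers* $x$ if $x<x'$ and no state lies strictly between them. A set $E\subseteq\mathcal X$ is an *upper set* if its indicator $\mathbf 1_E$ is non-decreasing.

We write $\mu g=\sum_y\mu(y)g(y)$. For distributions, $\mu\preceq\nu$ means that $\mu(E)\le\nu(E)$ for all upper sets $E$. Every non-decreasing $g$ is a constant plus a non-negative combination of indicators of upper sets, so $\mu\preceq\nu$ implies $\mu g\le\nu g$. We set $\|\mu-\nu\|_{TV}=\frac12\sum_y|\mu(y)-\nu(y)|$. A function $g(x,s)$ is *monotone* if it is non-decreasing in both arguments.

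### 2.2 Planning Problem

At time $t\in\{0,\dots,T-1\}$, an arm in state $x$ receives action $a\in\{0,1\}$, earns $r_t(x,a)\ge0$, and moves according to $P_t(\cdot|x,a)$. Its utility $U:[0,\infty)\to\mathbb R$ is non-decreasing and locally Lipschitz. Given $N$ independent arms, of which at most $M$ may be active at a time, the planner maximizes
$$\mathbb E\sum_{i=1}^N U^i\Big(\sum_{t=0}^{T-1}r^i_t(X^i_t,A^i_t)\Big).$$

Whittle's relaxation leaves one problem per arm: for a price $\lambda\ge0$, maximize
$$\mathbb E\Big[U\Big(\sum_t r_t(X_t,A_t)\Big)-\lambda\sum_t c_tA_t\Big].$$
Our positive results hold for any weights $c_t>0$. AAD use $c_t=1/T$. In the counterexamples we use $c_t=1$, which only rescales $\lambda$.

As in Bäuerle and Rieder (2014) and AAD, we add the accumulated reward $s$ to the state. Define
$$K_{t,a}g(x,s)=\sum_yP_t(y|x,a)\,g(y,s+r_t(x,a)).$$
The optimal values and the advantage of activation are
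$$V_{\lambda,T}(x,s)=U(s),\qquad V_{\lambda,t}=\max_a\{K_{t,a}V_{\lambda,t+1}-\lambda c_ta\},$$
$$\Delta_{\lambda,t}=(K_{t,1}-K_{t,0})V_{\lambda,t+1}-\lambda c_t.$$

**Definition 1 (Indexability).** An arm is *indexable* if maximizers $f_{\lambda,t}(x,s)$ in this recursion can be chosen non-increasing in $\lambda\ge0$. Its Whittle index is $w_t(x,s)=\inf\{\lambda\ge0:f_{\lambda,t}(x,s)=0\}$.

Substituting the reward accumulated along a history for $s$ gives indexability in the sense of AAD's Definition 3. In every counterexample below, we find $0<\lambda_1<\lambda_2$ such that, at the initial state,
$$\Delta_{\lambda_1,0}(x_0,0)<0<\Delta_{\lambda_2,0}(x_0,0).\tag{1}$$
This excludes indexability under either definition, however ties are broken.

## 3 Indexability under Convex Utilities

### 3.1 A Criterion Based on Expected Utility

For $\lambda>0$, let $f_{\lambda,t}=\mathbf 1\{\Delta_{\lambda,t}>0\}$. Let $H_{\lambda,t}(x,s)$ be the expected terminal utility of this policy from $(x,s)$ at time $t$, with no activation charges deducted.

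**Lemma 2.** Suppose that $K_{t,1}H_{\lambda,t+1}\ge K_{t,0}H_{\lambda,t+1}$ for all $t$ and all $\lambda>0$. Then $\Delta_{\lambda,t}(x,s)/\lambda$ is non-increasing in $\lambda>0$, and the arm is indexable.

***Proof.*** Put $\theta=1/\lambda$. At each augmented state, $\theta V_{1/\theta,t+1}$ is the maximum of finitely many affine functions of $\theta$, one for each deterministic continuation policy. The slope of each is the expected utility of that policy. Except at finitely many points, the derivative of the maximum is therefore $H_{1/\theta,t+1}$.

It follows that $\theta\Delta_{1/\theta,t}(x,s)$ is continuous and piecewise affine, with slope $(K_{t,1}-K_{t,0})H_{1/\theta,t+1}(x,s)\ge0$. This proves the first claim, and $f_{\lambda,t}$ is non-increasing on $(0,\infty)$.

At $\lambda=0$, take $f_{0,t}=\mathbf 1\{\Delta_{0,t}\ge0\}$. If $\Delta_{0,t}(x,s)<0$, then by continuity the advantage is negative for small $\lambda>0$, and hence for all $\lambda>0$. ∎

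The difference in Lemma 2 is the utility analogue of the marginal reward of Niño-Mora (2007). The proof is the usual envelope argument (see Akbarzadeh and Mahajan, 2022, Lemma 2), applied in $1/\lambda$ instead of $\lambda$. With this parametrization, it suffices to show that the optimally controlled process preserves order.

### 3.2 A Larger Class of Indexable Arms

Let $d_t(\cdot|x)=P_t(\cdot|x,1)-P_t(\cdot|x,0)$. Write $(x,a)\sqsubseteq_t(x',a')$ if
$$r_t(x,a)\le r_t(x',a')\quad\text{and}\quad P_t(\cdot|x,a)\preceq P_t(\cdot|x',a').$$

**Assumption 3.** For every $t$:

- **(a)** $(x,0)\sqsubseteq_t(x,1)$ for all $x$.
- **(b)** $(x,a)\sqsubseteq_t(x',a)$ for all $x\le x'$ and all $a$.
- **(c)** Whenever $x'$ covers $x$, at least one of the following holds.
  - **(S)** *Superadditivity:* $r_t(x,1)-r_t(x,0)\le r_t(x',1)-r_t(x',0)$, and $d_t(E|x)\le d_t(E|x')$ for all upper sets $E$.
  - **(N)** *No overtaking:* $(x,1)\sqsubseteq_t(x',0)$.

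**Lemma 4 (Order Preservation).** If $U$ is convex and Assumption 3 holds, then $V_{\lambda,t}$ is monotone for all $\lambda\ge0$, and $H_{\lambda,t}$ is monotone for all $\lambda>0$.

The proof is in Appendix A.

**Theorem 5 (Indexability under Convex Utilities).** Every arm that has a convex utility and satisfies Assumption 3 is indexable. Moreover, $\Delta_{\lambda,t}(x,s)/\lambda$ is non-increasing in $\lambda>0$.

***Proof.*** Lemma 4 and Assumption 3(a) give the hypothesis of Lemma 2. ∎

AAD's Theorem 6 is the special case in which the order is total, rewards do not depend on actions, and (S) holds everywhere.

To see what (N) adds, consider a machine whose condition changes by at most one level per period, with non-decreasing, action-independent rewards. For such a machine, AAD's assumption lets the action affect only the transitions between the two best states. Condition (N) asks only that
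$$P_t(x+1|x,1)+P_t(x|x+1,0)\le1,$$
and (a) together with (N) implies (b). Theorem 5 therefore covers every birth–death arm in which activation helps and each move has probability at most $1/2$. The rates may depend arbitrarily on state and time.

The theorem also covers the third illustrative model in AAD's appendix. There $d(\{y\ge k\}|x)=(1-2p)\mathbf 1\{x=k\}$ for each $k$ above the worst state. With at least three states and $p<1/2$, that model violates (S), but it satisfies (N).

### 3.3 Necessity of the Conditions

In this subsection we return to the setting of AAD: $\mathcal X=\{0,\dots,n-1\}$ with $n\ge2$, and rewards are non-decreasing and action-independent. Assumption 3 is then a property of the pair of transition matrices used in each period. Call a pair *admissible* if it has this property. Call it *superadditive* if it satisfies (a), (b) and (S) throughout, which is AAD's condition.

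For an arbitrary pair $P$, call $x$ *idle* if $P(\cdot|x,1)\preceq P(\cdot|x,0)$, so that activation is useless there. Let $\tilde P$ be obtained by replacing the active row by the passive row at each idle state.

**Theorem 6 (Exact Class of Dynamics).** For any pair $P$ of stochastic matrices, the following are equivalent.

1. $\tilde P$ is admissible.
2. Every arm with a convex utility that uses $P$ or an admissible pair in each period is indexable.
3. Every arm with $U(s)=s$ that uses $P$ in one period and superadditive pairs in all other periods is indexable.

Up to useless actions, the admissible pairs are thus the unique largest class of pairs to which AAD's theorem extends. This statement concerns conditions imposed period by period. An individual arm outside the class may still be indexable.

**Theorem 7 (Exact Class of Utilities).** For every non-convex utility $U$, there is a non-indexable arm with utility $U$, two states, horizon $T=4$, and superadditive pairs in all periods.

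Both theorems are proved in Appendix B. Theorem 7 applies in particular to every strictly concave utility and every smooth S-shaped utility.

## 4 Indexability under Arbitrary Utilities

By Theorem 7, risk aversion requires a different restriction on the arm. We use ergodicity and equal spacing of the rewards.

**Assumption 8.** The state space is $\{0,\dots,n-1\}$ with $n\ge2$, and the following hold for all $t,x,a$.

- **(a)** $r_t(x,a)=x$.
- **(b)** $P_t(\cdot|x,0)\preceq P_t(\cdot|x,1)$, and $P_t(\cdot|x,0)\preceq P_t(\cdot|x+1,0)$ if $x<n-1$.
- **(c)** The support of $P_t(\cdot|x,a)$ is an interval $\{\ell(x),\dots,u(x)\}$ that does not depend on $(t,a)$ and contains $x$ and its neighbours. All non-zero entries are at least $p>0$.
- **(d)** $\|P_t(\cdot|x,1)-P_t(\cdot|x,0)\|_{TV}\le\delta$.

Rewards $b_t+\rho x$ with $\rho>0$ reduce to (a) by a change of utility. Condition (c) includes birth–death, banded and fully supported matrices. Neither (S) nor (N) is required.

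**Lemma 9.** There is a constant $\delta^*(n,p)>0$ with the following property. Suppose Assumption 8 holds with $\delta\le\delta^*(n,p)$. Then, for every horizon, every non-decreasing $U$ and every policy $a_t(x,s)$, the expected terminal utility $H_t(x,s)$ satisfies
$$H_t(x,s)\le H_t(x+1,s)\ \ (x<n-1),\qquad H_t(x,s)\le H_t(x,s+1).\tag{2}$$
If all transition probabilities lie in $[p,\bar p]$, then $\delta\le np^3/(4\bar p)$ suffices.

***Proof Sketch.*** The policy may act differently at $s$ and $s+1$, which can reduce $H_t(x,s+1)-H_t(x,s)$. The reduction is at most $\delta$ times the oscillation of $H_{t+1}$ over the next state. We bound this oscillation by a fixed multiple of the average increment of $H_{t+1}$ in $s$. Mixing allows the same multiple to be used at every step of the backward induction. Appendix C gives the full proof.

**Theorem 10 (Indexability under Arbitrary Utilities).** An arm that satisfies Assumption 8 with $\delta\le\delta^*(n,p)$ is indexable for every horizon and every non-decreasing utility. If all transition probabilities lie in $[p,\bar p]$, the same holds whenever
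$$\delta\le\frac{np^3}{4\bar p}.$$

***Proof.*** Apply Lemma 9 to $f_\lambda$. By Assumption 8(b),
$$(K_{t,1}-K_{t,0})H_{\lambda,t+1}(x,s)=d_t(\cdot|x)H_{\lambda,t+1}(\cdot,s+x)\ge0.$$
Lemma 2 now applies. ∎

For example, if all entries are within constant factors of $1/n$, the permitted distance is of order $1/n$, uniformly in $T$ and $U$. By comparison, any fixed pair of distinct matrices violates the hypothesis of AAD's Theorem 9 once $T$ is large.

Neither the bound on $\delta$ nor the spacing condition can be dropped.

**Proposition 11.**

1. There is a non-indexable stationary two-state arm with a concave utility and $T=4$ that is superadditive and satisfies Assumption 8(a)–(c).
2. For every $\delta\in(0,1/4]$ and $T>2+1/\delta$, there is a non-indexable two-state arm that satisfies Assumption 8(b)–(d) with $p=1/4$ and has rewards $r_1(x)=x$ and $r_t(x)=2x$ for $t\ne1$.

The proof is in Appendix D. Part 2 shows that changing the spacing in a single period already forces a tolerance of order $1/T$.

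## 5 Infinite-Horizon Stationary RB

Let the data be stationary and let $\beta\in(0,1)$. Following AAD, we add the current discount $z\in(0,1]$ to the state and set
$$V_\lambda(x,s,z)=\sup_\pi\mathbb E^\pi_x\Big[U\Big(s+z\sum_{t\ge0}\beta^tr(X_t,A_t)\Big)-\lambda z\sum_{t\ge0}\beta^tA_t\Big].$$
The arm is indexable if it has optimal decision rules $f_\lambda(x,s,z)$ that are non-increasing in $\lambda$. The next result extends AAD's Theorem 16.

**Theorem 12.** A stationary arm that has a convex utility and satisfies Assumption 3 is indexable for every $\beta\in(0,1)$.

***Proof.*** Truncation after $T$ periods changes the value of every policy by $O(\beta^T)$, uniformly over policies and over bounded $s$ and $\lambda$. Hence the finite-horizon values and advantages converge locally uniformly in $\lambda$, and $V_\lambda$ satisfies the Bellman equation.

Each truncated problem has $r_t=z\beta^tr$ and $c_t=z\beta^t$, so Theorem 5 applies to it. The limiting advantage $\Delta_\lambda$ is therefore continuous on $[0,\infty)$, and $\Delta_\lambda/\lambda$ is non-increasing. Breaking ties as in Lemma 2 gives greedy rules that are non-increasing in $\lambda$.

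These rules are optimal. Indeed, iterating the Bellman equation under a greedy rule gives
$$V_\lambda(x,s,z)=\mathbb E\Big[V_\lambda(X_T,S_T,z\beta^T)-\lambda z\sum_{t<T}\beta^tA_t\Big],$$
where $S_T$ is the accumulated reward. Since $V_\lambda(X_T,S_T,z\beta^T)=U(S_T)+O(\beta^T)$, the claim follows on letting $T\to\infty$. ∎

## 6 Conclusion

We determined how far the convex-utility indexability theorem extends, in both its dynamics and its utilities. We also gave a horizon-independent condition that covers risk-averse and S-shaped utilities. The constants in Theorem 10 are conservative, especially for sparse matrices, and their best dependence on $p$ remains open. That theorem does not cover discounted rewards, whose spacing changes over time.

## References

Akbarzadeh, N., Adulyasak, Y., and Delage, E. (2024). Risk-aware decision making in restless bandits: Theory and algorithms for planning and learning. arXiv:2410.23029. Result numbers refer to the version with this title. A conference version appeared in AISTATS 2025, PMLR 258.

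Akbarzadeh, N. and Mahajan, A. (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*, 54. arXiv:2008.06111.

Bäuerle, N. and Rieder, U. (2014). More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39.

Malekipirbazari, M. and Çavuş, Ö. (2021). Risk-averse allocation indices for multiarmed bandit problem. *IEEE Transactions on Automatic Control*, 66.

Mate, A., Perrault, A., and Tambe, M. (2021). Risk-aware interventions in public health: Planning with restless multi-armed bandits. *AAMAS*.

Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 33.

Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. *Mathematical Programming*, 93.

Niño-Mora, J. (2007). Dynamic priority allocation via restless bandit marginal productivity indices. *TOP*, 15.

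Niño-Mora, J. (2023). Markovian restless bandits and index policies: A review. *Mathematics*, 11, 1639.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A.

## A Proof of Lemma 4

Fix $\lambda$ and omit it from the notation. For monotone $g$,
$$(x,a)\sqsubseteq_t(x',a'),\ s\le s'\quad\Longrightarrow\quad K_{t,a}g(x,s)\le K_{t,a'}g(x',s').\tag{3}$$
By (3), Assumption 3(b) and backward induction, each $V_t$ is monotone.

Now let $\lambda>0$, and put $F_tg(x,s)=K_{t,f_t(x,s)}g(x,s)$, so that $H_t=F_tH_{t+1}$. Define $G_T(x,s)=U'_+(s)$, the right derivative, and $G_t=F_tG_{t+1}$. All $G_t$ are non-negative. For $s,s'\ge0$,
$$V_t(x,s')\ge V_t(x,s)+(s'-s)G_t(x,s).$$
This is convexity at time $T$. At earlier times it follows by induction, on using the action $f_t(x,s)$ at $(x,s')$. Thus $V_t(x,\cdot)$ is convex with subgradient $G_t(x,\cdot)$, and
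$$V_t(x,s')-V_t(x,s)=\int_s^{s'}G_t(x,v)\,dv.\tag{4}$$

We claim that if $G_{t+1}$ is monotone, then $F_t$ preserves monotone functions. Since $G_T$ and $H_T$ are monotone, the claim proves the lemma by backward induction. Let $g$ be monotone.

**Monotonicity in $s$.** For $s\le s'$, equations (3) and (4) and Assumption 3(a) give
$$\Delta_t(x,s')-\Delta_t(x,s)=\int_s^{s'}(K_{t,1}-K_{t,0})G_{t+1}(x,v)\,dv\ge0.$$
Hence $f_t(x,s)\le f_t(x,s')$, and (3) yields $F_tg(x,s)\le F_tg(x,s')$.

**Monotonicity in $x$.** It suffices to consider $x'$ covering $x$. Let $a=f_t(x,s)$ and $a'=f_t(x',s)$. By (3), we need only show that $(x,a)\sqsubseteq_t(x',a')$.

Under (N), this follows from $(x,a)\sqsubseteq_t(x,1)\sqsubseteq_t(x',0)\sqsubseteq_t(x',a')$.

Under (S), we use a monotone-policy argument of the kind in Puterman (1994, Section 4.7) and AAD. Write $\sigma=s+r_t(x,0)$ and $h=r_t(x,1)-r_t(x,0)$, and define $\sigma',h'$ likewise for $x'$. Then $\sigma\le\sigma'$ and $0\le h\le h'$. By (4),
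$$\Delta_t(x,s)+\lambda c_t=d_t(\cdot|x)V_{t+1}(\cdot,\sigma)+\int_0^hP_t(\cdot|x,1)G_{t+1}(\cdot,\sigma+v)\,dv.$$
The first term satisfies
$$d_t(\cdot|x)V_{t+1}(\cdot,\sigma)\le d_t(\cdot|x')V_{t+1}(\cdot,\sigma)\le d_t(\cdot|x')V_{t+1}(\cdot,\sigma').$$
The left inequality uses (S) and the monotonicity of $V_{t+1}$. The right one uses (4) and $d_t(\cdot|x')G_{t+1}(\cdot,v)\ge0$.

In the second term, replacing $x$ by $x'$ decreases neither the non-negative integrand nor the range of integration. Therefore $\Delta_t(x,s)\le\Delta_t(x',s)$, so $a\le a'$ and $(x,a)\sqsubseteq_t(x',a)\sqsubseteq_t(x',a')$. ∎

## B Proofs of Theorems 6 and 7

### B.1 Proof of Theorem 6

**(1) implies (2).** Replace each occurrence of $P$ by $\tilde P$. The new arm is indexable by Theorem 5, and its value functions are monotone by Lemma 4. Against a monotone continuation value, passivity is optimal at an idle state under both $P$ and $\tilde P$. By backward induction, the two arms have the same value functions. In periods that use $P$, choose the passive action at idle states for all $\lambda$. Everywhere else, copy the decisions of the new arm.

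**(2) implies (3).** This is immediate.

**(3) implies (1).** Since $U(s)=s$, we omit the accumulated reward from the values. Let $\mathcal V$ be the set of positive, strictly increasing functions on $\mathcal X$. Write $d$ and $\tilde d$ for the row differences of $P$ and $\tilde P$.

*Step 1: a family of continuations.* Fix $v\in\mathcal V$, an upper set $E$ and an integer $m\ge1$. Choose $\varepsilon>0$ such that $v-\varepsilon\mathbf 1_E\in\mathcal V$. Consider the following periods.

- The first pays $v-\varepsilon\mathbf 1_E$. Both actions send $E$ to $n-1$ and its complement to $0$.
- The next $m$ pay nothing. Activation keeps the state, and passivity sends it to $0$.
- The last pays $m+\varepsilon$ in state $n-1$ and nothing elsewhere. Both actions keep the state.

All these pairs are superadditive. The last reward can be collected only by starting in $E$ and activating $m$ times. For $\lambda$ near $1$, the optimal value of this continuation is therefore
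$$v+m(1-\lambda)\mathbf 1_E.\tag{5}$$

*Step 2: condition (a).* Suppose $x$ is not idle and $d(E|x)<0$ for some upper set $E$. Since $x$ is not idle, $d(E'|x)>0$ for another upper set $E'$. Perturbing and rescaling $\mathbf 1_{E'}$ gives $v\in\mathcal V$ with $d(\cdot|x)v=1$.

Start at $x$, use $P$ with zero reward, and continue with (5). Near $\lambda=1$, the initial advantage is
$$(\lambda-1)\big(m|d(E|x)|-1\big).$$
For large $m$ this gives (1), a contradiction. Thus $\tilde P$ satisfies (a).

*Step 3: optimal rows must be ordered.* Let $x'=x+1$. Call $(a,a')$ *attainable* if there is $v\in\mathcal V$ such that $a$ uniquely maximizes $j\mapsto P(\cdot|x,j)v-j$ and $a'$ uniquely maximizes $j\mapsto P(\cdot|x',j)v-j$. We claim that then $P(\cdot|x,a)\preceq P(\cdot|x',a')$.

Otherwise, $\gamma=P(E|x,a)-P(E|x',a')>0$ for some upper set $E$. Put
$$J=[P(\cdot|x',a')v-a']-[P(\cdot|x,a)v-a].$$
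Choose $b\ge0$ with $b+J\ge1$, and let $q=1/(b+J)$. Build the following arm.

- Period $0$ pays nothing. From any state, passivity leads to $x$. Activation leads to $x'$ with probability $q$ and to $x$ otherwise. This pair is superadditive.
- Period $1$ pays $b\mathbf 1\{y\ge x'\}$ in state $y$ and uses $P$.
- The remaining periods are those of Step 1.

For fixed $m$ and $\lambda$ near $1$, the actions $a$ and $a'$ remain optimal at $x$ and $x'$ in period $1$. The initial advantage is then
$$q\big[b+J+(\lambda-1)(m\gamma+a-a')\big]-\lambda=(\lambda-1)\big[q(m\gamma+a-a')-1\big].$$
Since $q$ does not depend on $m$, a large $m$ gives (1). This proves the claim.

*Step 4: conditions (b) and (c).* A small multiple of any $v\in\mathcal V$ makes $(0,0)$ attainable, so the passive rows are ordered. By Step 2, a large multiple makes activation uniquely optimal at non-idle states and passivity uniquely optimal at idle states. The selected rows are the active rows of $\tilde P$, so these are ordered too. This proves (b).

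Suppose (S) fails for $\tilde P$ at $(x,x')$. Then $\tilde d(E'|x)>\tilde d(E'|x')\ge0$ for some upper set $E'$, and $x$ is not idle. Perturbing and rescaling $\mathbf 1_{E'}$ gives $v\in\mathcal V$ with
$$d(\cdot|x)v>1>\tilde d(\cdot|x')v\ge d(\cdot|x')v.$$
Hence $(1,0)$ is attainable, and Step 3 gives (N). ∎

### B.2 Proof of Theorem 7

A continuous non-convex function is not midpoint convex. Hence there are $s\ge0$, $h>0$ and $\lambda^*>0$ such that
$$U(s+2h)-U(s+h)<2\lambda^*<U(s+h)-U(s).$$
Let $h_0\in(0,h]$ be the least number with $U(s+h_0)=U(s+h)$. Then $U(s+h_0+h)-U(s+h_0)<2\lambda^*$. For $h_1\in(0,h_0)$ close enough to $h_0$,
$$U(s+h_1+h)-U(s+h_1)<2\lambda^*,\qquad \varepsilon:=U(s+h)-U(s+h_1)\in(0,\lambda^*).$$
Set $q=\lambda^*/(2\lambda^*-\varepsilon)\in(1/2,1)$.

Take states $\{0,1\}$ and rewards $r_0=s$, $r_1(x)=h_1x$, $r_2=0$ and $r_3(x)=hx$. Passivity always leads to state $0$. From either state, activation leads to state $1$ with probability $q$ at time $0$ and with probability one at time $1$. At later times it keeps the state. Every pair is superadditive.

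Collecting the last reward requires activation at times $1$ and $2$. For $\lambda$ near $\lambda^*$, this is worthwhile when $X_1=0$ but not when $X_1=1$. Thus
$$V_{\lambda,1}(0,s)=U(s+h)-2\lambda,\qquad V_{\lambda,1}(1,s)=U(s+h_1).$$
The initial advantage is $q(2\lambda-\varepsilon)-\lambda=(2q-1)(\lambda-\lambda^*)$, which gives (1). ∎

## C Proof of Lemma 9

Fix a policy, and call $H_t$ *ordered* if it satisfies (2). Define
$$B_t(x,s)=H_t(x,s+1)-H_t(x,s),\qquad \Omega_t(s)=H_t(n-1,s)-H_t(0,s),$$
$$\phi_t(x,\sigma)=P_t(\cdot|x,0)B_{t+1}(\cdot,\sigma),\qquad \omega_t(x,\sigma)=H_{t+1}(u(x),\sigma)-H_{t+1}(\ell(x),\sigma).$$

Suppose $H_{t+1}$ is ordered. By Assumption 8(b), both $H_t(x,s+1)$ and $H_t(x+1,s)$ are at least $P_t(\cdot|x,0)H_{t+1}(\cdot,s+x+1)$. By (c) and (d),
$$H_t(x,s)\le P_t(\cdot|x,0)H_{t+1}(\cdot,s+x)+\delta\,\omega_t(x,s+x).$$
Subtracting gives
$$\min\{B_t(x,s),\ H_t(x+1,s)-H_t(x,s)\}\ge\phi_t(x,s+x)-\delta\,\omega_t(x,s+x),\tag{6}$$
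where the second entry is omitted if $x=n-1$.

### C.1 Fully Supported Matrices

Suppose all entries lie in $[p,\bar p]$. Put $\Gamma=\bar p/p$, $C=2\Gamma/p$ and $\eta=np/2\le1/2$. The assumed bound on $\delta$ is exactly $\delta C\le\eta$. Define
$$m_t(s)=\min_xB_t(x,s),\qquad e_t(s)=\sum_x\big(B_t(x,s)-m_t(s)\big),\qquad\psi_t=m_t+pe_t.$$
If $B_t\ge0$, then every transition row $\mu$ satisfies
$$\psi_t(s)\le\mu B_t(\cdot,s)\le\Gamma\psi_t(s).\tag{7}$$

We prove by backward induction that $H_t$ is ordered and $\Omega_t\le C\psi_t$. This holds at time $T$, where $\Omega_T=0$. Assume it at time $t+1$. Since $\omega_t(x,\cdot)=\Omega_{t+1}$, the right side of (6) is at least $(1-\eta)\psi_{t+1}(s+x)\ge0$. Hence $H_t$ is ordered, and
$$(1-\eta)\psi_{t+1}(s+x)\le B_t(x,s).\tag{8}$$

Let $j$ minimize $B_t(\cdot,s)$. Let $\mu$ and $\nu$ be the rows used at time $t$ in $(n-1,s)$ and $(0,s)$. Telescoping to the accumulated reward $s+j$ gives
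$$\Omega_t(s)=\sum_{i=j}^{n-2}\mu B_{t+1}(\cdot,s+i)+\sum_{i=0}^{j-1}\nu B_{t+1}(\cdot,s+i)+(\mu-\nu)H_{t+1}(\cdot,s+j).$$
Since $\|\mu-\nu\|_{TV}\le1-np$, the last term is at most $(1-np)C\psi_{t+1}(s+j)$. Using (7), (8) and $\Gamma=Cp/2$, we obtain
$$\begin{aligned}(1-\eta)\Omega_t(s)&\le\Gamma\big(nm_t(s)+e_t(s)\big)+(1-np)Cm_t(s)\\&=C\big[(1-\eta)m_t(s)+\tfrac p2e_t(s)\big]\le(1-\eta)C\psi_t(s).\end{aligned}$$
This closes the induction and proves the explicit bound.

### C.2 A Technical Lemma

Call $z_0,\dots,z_j$ a *feasible path* if $\ell(z_i)\le z_{i+1}\le u(z_i)$ for all $i<j$. By Assumption 8(b), $\ell$ and $u$ are non-decreasing.

**Lemma 13.**

1. Among feasible paths with given $j$ and $z_0$, the sums $z_1+\dots+z_{j-1}$ form an interval of integers. The same holds if $z_j$ is also given.
2. Let $k=(n+1)^2$. Any two states $z,y$ are joined by a feasible path $z_0=z,\dots,z_k=y$ with $z_0+\dots+z_{k-1}=n^2$.

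***Proof.*** (1) The pointwise maximum of two feasible paths is feasible. It therefore suffices to join feasible paths $z\le z'$ with $z_0=z'_0$ through feasible paths, raising one coordinate by one at each step.

Among the indices with $z_i<z'_i$, take one with $z_i$ least, and raise $z_i$ by one. Only two constraints become tighter.

- The first is $z_i+1\le u(z_{i-1})$. If $z_{i-1}=z'_{i-1}$, it follows from the feasibility of $z'$. Otherwise $z_{i-1}\ge z_i$, and $u(z_{i-1})\ge u(z_i)\ge z_i+1$.
- The second, for $i<j$, is $z_{i+1}\ge\ell(z_i+1)$. If $z_{i+1}=z'_{i+1}$, it follows from $z'_{i+1}\ge\ell(z'_i)\ge\ell(z_i+1)$. Otherwise $z_{i+1}\ge z_i\ge\ell(z_i+1)$.

(2) Descend from $z$ to $0$ by unit steps. Then spend $n^2-z(z+1)/2-y(y-1)/2$ periods in state $1$; this number lies between $1$ and $n^2$. Return to $0$, wait there, and climb to $y$ by unit steps. Without the wait, this takes at most $n^2+2n-1<k$ steps. The wait can therefore be chosen to make the length $k$. ∎

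### C.3 General Supports

With $k=(n+1)^2$, choose an integer $L>k$ such that
$$(1-p^n)^{\lfloor(L-1)/n\rfloor}\le\frac{\kappa}{8n},\qquad\text{where }\kappa=\frac{p^k}{nL}.$$
Such an $L$ exists because the left side decays exponentially. Set
$$C=8p^{-L},\qquad\delta^*(n,p)=\min\Big\{\frac1{2CL},\ \frac{\kappa}{16nL}\Big\}.$$

Let $I(t)$ be the statement that $H_{t+1}$ is ordered and $\omega_t\le C\phi_t$ everywhere. By (6), $I(t)$ implies that $H_t$ is ordered and
$$B_t(x,s)\ge(1-\delta C)\phi_t(x,s+x).\tag{9}$$
It is thus enough to prove $I(t)$ for all $t$. The statement $I(T-1)$ holds because $\omega_{T-1}=0$. Assume $I(j)$ for $t<j<T$, so that $H_{t+1},\dots,H_T$ are ordered. Fix $(x,\sigma)$, and abbreviate $\phi=\phi_t(x,\sigma)$ and $\omega=\omega_t(x,\sigma)$.

**A lower bound on $\phi$.** Let $\tau=\min(t+L,T)$. Let $\mathbb P^0$ and $\mathbb E^0$ refer to the always-passive chain with $X_t=x$, $S_{t+1}=\sigma$, and $S_{j+1}=S_j+X_j$ for $j>t$. Iterating (9) gives
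$$\phi\ge(1-\delta C)^L\,\mathbb E^0B_\tau(X_\tau,S_\tau)\ge\tfrac12\mathbb E^0B_\tau(X_\tau,S_\tau).\tag{10}$$
Let $\mathcal R$ be the support of $(X_\tau,S_\tau)$. Each of its points has probability at least $p^L$, so
$$Z:=\sum_{(y,s)\in\mathcal R}B_\tau(y,s)\le2p^{-L}\phi=\tfrac14C\phi.\tag{11}$$

**A representation of $\omega$.** Run the given policy from $(u(x),\sigma)$ and from $(\ell(x),\sigma)$ at time $t+1$. Denote the resulting augmented states at time $\tau$ by $(X',S')$ and $(X'',S'')$. Both lie in $\mathcal R$, because supports do not depend on actions. Moreover,
$$\omega=\mathbb EH_\tau(X',S')-\mathbb EH_\tau(X'',S'').$$

**The case $\tau=T$.** Here $H_\tau(y,s)=U(s)$. By Lemma 13(1), the values of $s$ that occur in $\mathcal R$ are consecutive points of $\sigma+\mathbb Z$. Telescoping gives $\omega\le Z\le C\phi$.

**The case $\tau=t+L<T$.** Under $\mathbb P^0$, the variable $S_{\tau-k}$ takes at most $nL$ values. One of them, say $s_1$, has probability at least $1/(nL)$. Put $s^*=s_1+n^2$. By Lemma 13(2),
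$$\mathbb P^0(X_\tau=y,\ S_\tau=s^*)\ge\kappa\quad\text{for every }y.\tag{12}$$
In particular, $(y,s^*)\in\mathcal R$ for every $y$. By Lemma 13(1) and telescoping, $|H_\tau(y,s)-H_\tau(y,s^*)|\le Z$ for all $(y,s)\in\mathcal R$. Therefore
$$\omega\le2Z+\|\mathrm{Law}(X')-\mathrm{Law}(X'')\|_{TV}\ \Omega_\tau(s^*).\tag{13}$$

The support of row $z$ contains $z$ and $z+1$ when $z<n-1$. Using $I(\tau-1)$, and then (10) and (12), we get
$$\Omega_\tau(s^*)\le\sum_{z=0}^{n-2}\omega_{\tau-1}(z,s^*)\le Cn\sum_yB_\tau(y,s^*)\le\frac{2Cn}{\kappa}\phi.$$

From any state, the passive chain is in state $0$ after $n$ steps with probability at least $p^n$. By Doeblin's coupling, the laws of two passive chains after $L-1$ steps are within total variation distance $\kappa/(8n)$. By Assumption 8(d), each controlled chain can be coupled with a passive chain from the same state so that they separate with probability at most $L\delta$. Hence
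$$\|\mathrm{Law}(X')-\mathrm{Law}(X'')\|_{TV}\le\frac\kappa{8n}+2L\delta\le\frac\kappa{4n}.$$

Substituting these two bounds and (11) into (13) gives $\omega\le\frac12C\phi+\frac12C\phi$. This proves $I(t)$ and completes the proof of Lemma 9. ∎

## D Proof of Proposition 11

**Part 1.** Take $x_0=0$, $r(x)=x$, $U(s)=\min\{5s,\,s+4,\,6\}$, and
$$P(1|0,0)=P(1|1,0)=0.2,\qquad P(1|0,1)=0.8,\qquad P(1|1,1)=1.$$
This pair is superadditive. For $\lambda\in[0.64,0.8]$, the recursion gives the exact values
$$V_{\lambda,2}(0,0)=4-\lambda,\quad V_{\lambda,2}(1,0)=6-\lambda,\quad V_{\lambda,2}(0,1)=5.2,\quad V_{\lambda,2}(1,1)=6,$$
$$V_{\lambda,1}(0,0)=4-\lambda+\max\{0.4,\,1.6-\lambda\}=5.6-2\lambda,$$
$$V_{\lambda,1}(1,0)=5.2+\max\{0.16,\,0.8-\lambda\}=5.36.$$
Thus $\Delta_{\lambda,0}(0,0)=0.6(2\lambda-0.24)-\lambda=0.2(\lambda-0.72)$, which gives (1).

Lowering $P(1|1,1)$ slightly preserves superadditivity and the strict inequalities in (1). It also makes all entries positive, so Assumption 8(a)–(c) holds.

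**Part 2.** Let $k=T-2$ and $x_0=0$, and take
$$P_0(1|x,a)=\tfrac12+\delta a,\qquad P_t(1|x,a)=\tfrac12+\tfrac12\delta a\quad(t\ge1).$$
The total reward is $X_1+2J$, where $J=X_2+\dots+X_{T-1}\in\{0,\dots,k\}$. For $0\le j\le k$, set
$$U(2j)=(2+\varepsilon)j,\qquad U(2j+1)=b+(2-\varepsilon)j,\qquad b=1+k\varepsilon(1+\delta/2).$$
For small $\varepsilon>0$, these values increase along the integers. Interpolate linearly, and keep $U$ constant beyond $2k+1$.

Each activation at a time in $\{1,\dots,T-2\}$ adds $\delta(1+\varepsilon/2)$ to the expected utility if $X_1=0$, and $\delta(1-\varepsilon/2)$ if $X_1=1$. For $\lambda$ near $\delta$, it is optimal to activate at all these times in the first case and at none in the second. Hence
$$V_{\lambda,1}(1,0)-V_{\lambda,1}(0,0)=b+\tfrac k2(2-\varepsilon)-k\Big[\tfrac12(2+\varepsilon)(1+\delta)-\lambda\Big]=1+k(\lambda-\delta).$$
The initial advantage is $\delta[1+k(\lambda-\delta)]-\lambda=(k\delta-1)(\lambda-\delta)$. Since $k\delta>1$, this gives (1). ∎
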